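# Gated Policy Gradients Escape Corners in Quasi-Polynomial Time, and No Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient can need time doubly exponential in the horizon. Delightful Policy Gradient tries to avoid this by multiplying each gradient term by a gate that depends on advantage and surprisal. We determine the best worst-case complexity that such gates can achieve in tabular MDPs. Let $K$ be the number of actions, and let $N$ bound $K$, the number of states, the horizon and the inverse accuracy. We give an explicit gate that reaches and keeps a near-optimal policy after $N^{O(\log K)}$ iterations on every MDP, with no regularizer or preconditioner. This is polynomial for each fixed $K$. We then construct a single MDP on which every gate, even one chosen adaptively with knowledge of the MDP, needs total step size $N^{\Omega(\log K)}$. The lower bound uses an exponentially small critic error, while the upper bound tolerates an inverse-polynomial one. Both concern the update averaged over actions. A gate applied to one sampled action at a time can instead be polynomial in all parameters.

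## 1 Introduction

Softmax policy gradient (PG) converges to an optimal policy in tabular MDPs [1, 2], but it can spend a very long time near sub-optimal deterministic policies. With three actions and uniform initialization, it can need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations [3].

Delightful Policy Gradient (DG) reweights each term of the gradient using the action's advantage and surprisal [4]. Mei and Osband [5] ask whether a change of this kind can eliminate the corner trap while keeping the softmax class and the objective. They prove a local escape bound near one corner of a bandit. The slowdown in [3], however, comes from a chain of corners, each deeper than the last, and a local bound does not control such a chain.

We answer the global question for the whole family of gates. First, a gate with two thresholds solves every tabular MDP in $N^{O(\log K)}$ iterations (Theorem 1). In the setting of [3], gating alone therefore reduces doubly exponential time to polynomial time. Second, no gate improves the exponent by more than a constant factor if it must tolerate exponentially small critic errors (Theorem 2 and Corollary 1). Third, this barrier disappears when the update uses a single sampled action (Theorem 3).

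**Relation to prior work.** The global convergence theorems of [5] are proved for the update $\pi'\propto\pi e^{\alpha wU}$. That update is a gated *natural* gradient: it lacks the factor $\pi(a|s)$ that appears in their Algorithm 2 and causes the trap. Their rates also start after an unquantified burn-in. We analyze the update in their Algorithm 2, with a general gate. To our knowledge, no sub-exponential global bound was known for any gate. Osband [6] introduces threshold gates to save computation and lists their general convergence as open. The zero-temperature limit of DG also appears as the regret-matching policy gradient [7].

Known polynomial guarantees use natural gradients or a log barrier [1], another parameterization [8], or, in contextual bandits, a KL penalty with reference resets [9]. The lower bounds in [3, 9] concern specific algorithms, whereas ours covers all gates at once.

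We borrow from [3] the use of the conserved logit sum and of threshold states that pass a delay along a chain. Long chains that hide a reward appear in [1]. Our induction over the largest logits, and the halving that shows it is tight, parallel the classical analysis of the cup game [10]. That sampling can reverse comparisons between policy gradient methods was observed in [11].

## 2 Settings and Algorithms

The MDP has a finite state set $\mathcal S$, at most $K\ge2$ actions per state, rewards in $[0,1]$, and horizon $H=1/(1-\gamma)$. We multiply returns by $1-\gamma$, so $V^\pi$ and $Q^\pi$ lie in $[0,1]$. The advantage is $U^\pi=Q^\pi-V^\pi$. A policy is *$\epsilon$-optimal* if $V^*-V^\pi\le\epsilon$ at every state. Throughout, $N\ge\max\{|\mathcal S|,K,H,1/\epsilon\}$.

The policy $\pi_t(\cdot|s)$ is the softmax of $\theta_t(s,\cdot)$, and the surprisal is $\ell_t=-\ln\pi_t$. A *critic with error $\zeta$* supplies values $\hat Q_t\in[0,1]$ with $\|\hat Q_t-Q^{\pi_t}\|_\infty\le\zeta$. We set $\hat U_t(s,a)=\hat Q_t(s,a)-\sum_b\pi_t(b|s)\hat Q_t(s,b)$.

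**Definition 1 (Gated policy gradient).** Given step sizes $\alpha_t\ge0$ and gates $W_t:\mathbb R\times[0,\infty)\to[0,1]$, update every state by
$$\Delta\theta_t(s,\cdot)=\alpha_t\sum_a\pi_t(a|s)\,W_t\big(\hat U_t(s,a),\ell_t(s,a)\big)\,\hat U_t(s,a)\,\big(e_a-\pi_t(\cdot|s)\big).\tag{1}$$

Here $\Delta$ denotes the change over one step. PG has $W=1$, and DG has $W=1/(1+e^{-U\ell/\eta})$. The enlightened gradient (EG) of [5] has $W=\mathbb 1\{U>0\}$.

At a fixed state and time, write $c_a=\alpha_tW_t(\hat U_a,\ell_a)\hat U_a$ and $\bar c=\sum_a\pi_ac_a$. Then
$$\Delta\theta_a=\pi_a(c_a-\bar c).\tag{2}$$
The logit sum at each state is conserved, and we take it to be zero. Every gate has three properties:

- **Sign:** $c_a\hat U_a\ge0$.
- **Boundedness:** $|c_a|\le\alpha_t|\hat U_a|$.
- **Symmetry:** state–action pairs with equal $\hat U$ and equal probability receive equal $c$.

We use the performance difference identity [12]:
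$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}\big(\langle\pi'(\cdot|s),U^\pi(s,\cdot)\rangle\big)_{s\in\mathcal S}.\tag{3}$$
The inverse has non-negative entries, diagonal entries at least $1$, and row sums $H$.

## 3 Geometric Illustration in Bandits

This section gives intuition and is not used in the proofs.

**Gating can lower the value.** Take rewards $(1,\tfrac12,0)$ and $\pi=(\delta,1-5\delta,4\delta)$. The EG flow has $\dot V=-\delta^2/2+O(\delta^3)$. Reinforcing the rare best arm lowers the corner logit, which also releases mass to the worst arm. Our gate therefore reinforces good actions slowly, and penalizes a bad action much faster once its probability matters.

**Why the exponent is $\log K$.** Suppose the leading actions are tied at logit $x$, and half of them become better. To reduce the others to relative probability $1/M$ with the logit sum conserved, the winners must rise to $x+\frac12\ln M$. Actions discarded earlier are rare and have negative advantage, so no gate can lift them along. After $\log_2K$ rounds, some action has probability about $M^{-(\log_2K)/2}$. If it then becomes optimal, recovery takes the inverse of that time. Section 5 forces this sequence inside a stationary MDP. Section 4 shows that a suitable gate suffers nothing substantially worse.

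## 4 Corner Escape in Finite MDPs

### 4.1 A Two-Threshold Gate

Fix $\epsilon\in(0,1)$. Let $R$ bound the range of the initial logits at each state. Choose $\lambda\in(0,1)$ with
$$\lambda\Theta\le\frac{\epsilon^2}{256K^2H^2|\mathcal S|},\qquad\Theta:=R+(1+\ln K)\Big(4+\ln\frac1\lambda\Big).\tag{4}$$
For example, $\lambda=(N+R)^{-30}$ works. Set $\kappa=\epsilon/(4H)$, $\alpha_t=\alpha=\lambda^2/2$, and
$$W(U,\ell)=\frac{\lambda^4}{4}\,\mathbb 1\{U\ge\kappa\}+e^{-\ell}\,\mathbb 1\{e^{-\ell}U\le-\lambda\}.\tag{5}$$
Like DG, this gate keeps rare successes and suppresses rare failures.

In this section the critic error is $\zeta\le\lambda^2/4$, which includes the exact critic. We also allow the update at $s$ to be multiplied by any weight $d_t(s)\in[d_{\min},1]$, which we absorb into $c$. Update (1) has $d_{\min}=1$. On-policy weighting with a uniform start distribution, as in [3], has $d_{\min}=1/(H|\mathcal S|)$.

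### 4.2 Progress and Probability Bounds

Define the *reinforcement* at a state by $p_t(s)=\sum_a\pi_t(a|s)[c_t(s,a)]_+$.

**Lemma 1 (One-step progress).** At every state and time,
$$\langle\pi_{t+1},U^{\pi_t}\rangle\ge-2K\lambda\,p_t,\qquad\langle\Delta\theta_t,Q^{\pi_t}\rangle\ge\frac\kappa2\,p_t.$$

**Lemma 2 (Harmonic logit bound).** If $K\lambda\sum_{i<t}p_i(s)\le1$, then the logits at $s$ have range at most $\Theta$ at all times up to $t$.

### 4.3 Global Convergence

**Theorem 1 (Quasi-polynomial convergence).** On every MDP, gate (5) keeps $\pi_t(a|s)\ge e^{-\Theta}/K$ for all $t,s,a$. Moreover, $\pi_t$ is $\epsilon$-optimal for every
$$t\ge\frac{4e^\Theta}{d_{\min}\lambda^7}=\frac{4(eK)^4e^R}{d_{\min}}\,\lambda^{-8-\ln K}.$$
For $\lambda=(N+R)^{-30}$, this bound is $e^R(N+R)^{O(\log K)}/d_{\min}$.

**Proof sketch.** Suppose total reinforcement so far is polynomially bounded. Then values are almost monotone by Lemma 1, so $Q$ has bounded total variation. The logits are bounded by Lemma 2. Summing the second inequality of Lemma 1 by parts returns the bound on total reinforcement, so that bound holds forever. Each iteration with a large advantage spends a definite part of this budget.

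**Remark 1 (Starting in a corner).** We may take $e^R\le1/\min_{s,a}\pi_0(a|s)$. For fixed $K$, the bound is thus linear in the inverse of the smallest initial probability, up to logarithms.

## 5 A Lower Bound for Every Gate

We return to update (1), without state weights. Gates and step sizes may depend on the MDP and the entire history. No continuity or monotonicity is assumed.

**Theorem 2 (Universal lower bound).** Let $K=2^n\ge8$, and let $M\ge K^8$ be an integer. There are an MDP with $|\mathcal S|\le H=64M^2$ and a deterministic critic such that every gated policy gradient started at $\theta_0=0$ satisfies:

1. The critic error is at most $2^{-M/2}$ at every iteration.
2. The policy $\pi_t$ is not $K^{-8}$-optimal as long as $\sum_{i<t}\alpha_i\le M^{(n-1)/2}$.

The proof rests on an inequality that holds for steps of any size.

**Lemma 3 (Discarded actions cannot follow).** Suppose $c\ge0$ on a nonempty set $C$ of actions and $c\le0$ outside it. Let $\sigma$ be the mean logit on $C$. Then $\Delta\sigma\ge0$, and for $e\notin C$,
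$$\Delta\theta_e\le\frac{|C|\,\pi_e}{\pi(C)}\,\Delta\sigma\le\exp(\theta_e-\sigma)\,\Delta\sigma.$$

**Proof sketch of Theorem 2.** The speed of the gate is unknown, so we use the learner as its own clock. States $s_k,\dots,s_n$ see identical advantages, and hence keep identical logits, until $s_k$ completes the $k$th halving. A self-loop keeps the value of $s_k$ below a threshold until its discarded actions have mass below $1/M$. Crossing that threshold reveals the next halving. After $n$ rounds, an early discarded action becomes optimal at a further copy of these states.

**Corollary 1 (Complexity of gating).** Let $N$ be large, $8\le K\le N$, and $2^{-\sqrt N/20}\le\zeta\le N^{-61}$. Consider MDPs with $|\mathcal S|,H\le N$ and critics with error $\zeta$. Among gated policy gradients with $\alpha_t\le1$ and $\theta_0=0$, the best worst-case number of iterations to reach accuracy $1/N$ is $N^{\Theta(\log K)}$.

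Theorem 2 bounds the total step size, so polynomially large steps do not give a method polynomial in $N$ either.

## 6 Extension to Sampled Updates

Dropping any one of the three properties of Section 2 permits polynomial time. A log barrier violates the sign property, and the natural gradient violates boundedness; both are polynomial [1]. Sampling breaks the symmetry between tied actions.

At each iteration, draw a state from any distribution giving every state probability at least $d_{\min}$. Draw $a\sim\pi_t(\cdot|s)$, and add $\alpha W\hat U_t(s,a)(e_a-\pi_t(\cdot|s))$ to the logits at $s$. Use
$$W(U,\ell)=\frac\kappa U\,\mathbb 1\{U\ge\kappa\},\qquad\kappa=\frac\epsilon{2H},\qquad\alpha=\frac\beta\kappa,\qquad\beta=\ln(eY\ln Y),\qquad Y=\frac{60KH}\kappa.$$

**Theorem 3 (Polynomial convergence with sampled actions).** Let $\theta_0=0$ and $\zeta\le\kappa/8$. On every MDP, all iterates after a random time of expectation $\tilde O\big(|\mathcal S|KH^3/(d_{\min}\epsilon^2)\big)$ are $\epsilon$-optimal.

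**Proof sketch.** Near the corner of action $a$, accepting action $b$ adds almost exactly $\beta(e_b-e_a)$ to the logits. The two actions exchange places, so corners never get deeper. Each exchange is a policy improvement step.

## 7 Conclusion

Gating can remove the exponential corner trap. For the averaged update with a finite-precision critic, the optimal complexity is $N^{\Theta(\log K)}$, and sampling one action at a time reduces it to a polynomial.

The upper bounds concern new gates rather than the DG sigmoid, and they do not count the cost of the critic. The constants in Theorem 1 are far from practical. We have not proved the lower bound for an infinitely precise critic or for on-policy state weights.

## Appendix A: Proofs

### A.1 Proof of Lemma 1 (One-step progress)

Fix a state and a time. Let $d$ be the state weight, $p=p_t$, and $m=\sum_a\pi_a[-c_a]_+$. Since $\Delta\theta=\sum_a\pi_ac_a(e_a-\pi)$,
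$$\|\Delta\theta\|_\infty\le p+m\le\alpha,\qquad\|\Delta\theta\|_1\le2(p+m).$$
Put $x_a=\pi_a\hat U_a$ and $\bar x=\sum_a\pi_ax_a$. Then $\sum_ax_a=0$, $|x_a|\le\pi_a$, and
$$\langle x,\Delta\theta\rangle=\sum_a\pi_ac_a(x_a-\bar x).$$

**Negative terms.** Let $\psi(x)=x\,\mathbb 1\{x\le-\lambda\}$, a non-decreasing function. The terms with $c_a<0$ sum to
$$\alpha d\,\mathrm{Cov}_\pi(\psi(x),x)=\alpha d\sum_{\{a,b\}}\pi_a\pi_b\big(\psi(x_a)-\psi(x_b)\big)(x_a-x_b).$$
Every summand is non-negative. If $m>0$, then $\pi\{b:x_b>0\}\ge\sum_b[x_b]_+\ge\lambda$. Keeping the pairs with $x_a\le-\lambda$ and $x_b>0$ gives at least $\lambda^2m$.

**Positive terms.** These sum to at least $-p\bar x$. If $m=0$, then $\bar x\le\sum_a[x_a]_+=\sum_a[-x_a]_+\le K\lambda$. If $m>0$, then $m\ge\alpha d\lambda^2$, so $p\bar x\le p\le\alpha d\lambda^4/4\le\lambda^2m/4$. In both cases,
$$\langle x,\Delta\theta\rangle\ge\tfrac34\lambda^2m-K\lambda p.$$

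**Combine.** Let $\phi(u)=\langle\mathrm{softmax}(\theta+u\Delta\theta),U^{\pi_t}\rangle$. Then $\phi(0)=0$ and $\phi'(0)\ge\langle x,\Delta\theta\rangle-2\zeta(p+m)$. With expectations under the interpolated policy,
$$\phi''=\mathbb E\big[(\Delta\theta-\mathbb E\Delta\theta)^2(U-\mathbb EU)\big],$$
so $|\phi''|\le\|\Delta\theta\|_\infty^2\le\alpha(p+m)$. Since $2\zeta+\alpha/2\le\frac34\lambda^2$, we obtain $\phi(1)\ge-2K\lambda p$.

For the second inequality, $\langle\Delta\theta,\hat Q\rangle=\sum_a\pi_ac_a\hat U_a\ge\kappa p+\lambda m$. Replacing $\hat Q$ by $Q^{\pi_t}$ costs at most $2\zeta(p+m)$. By (4), $2\zeta\le\min\{\kappa/2,\lambda\}$. ∎

### A.2 Proof of Lemma 2 (Harmonic logit bound)

We may assume the state has exactly $K$ actions. Put $L=\ln(1/\lambda)$, $b=\max_a\theta_0(a)$ and $b'=-\min_a\theta_0(a)$. Then $b,b'\ge0$ and $b+b'\le R$.

Call an action *common* when $\pi_a\ge\lambda$. A common action has $\theta_a\ge\max\theta-L\ge-L$. Any other action has $c_a\ge0$ by (5), so $\Delta\theta_a\ge-\lambda p$.

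**Lower bound.** Follow an action from the last time it was common, or from time $0$ if there is none. It loses at most $1$ in the first step and at most $\lambda\sum_ip_i\le1$ afterwards. Hence $\theta_a\ge-b'-L-2$.

**Upper bound.** Let $m_j$ be the largest mean logit of any $j$ actions at any time up to $t$, so $m_K=0$. Fix a set $C$ of size $j<K$ and a time $i\le t$. Let $i_0\le i$ be the last time some $a\notin C$ was common.

At time $i_0$, adding $a$ to $C$ lowers the mean by at most $L/(j+1)$. The mean on $C$ is then at most $m_{j+1}+L/(j+1)$. If no such time exists, take $i_0=0$, when the mean is at most $b$.

Step $i_0$ raises the sum on $C$ by at most $1$. By conservation, the later steps before $i$ raise it by at most $K\lambda\sum p\le1$ in total. Therefore
$$m_j\le\max\Big\{b,\;m_{j+1}+\frac L{j+1}\Big\}+\frac2j.$$
This gives $m_1\le b+L\ln K+2(1+\ln K)$. Together with the lower bound, the range is at most $\Theta$. ∎

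### A.3 Proof of Theorem 1 (Quasi-polynomial convergence)

Let $\Phi=8K\Theta/\kappa$. By (4), $2K\lambda\Phi\le\epsilon/(4H|\mathcal S|)$. We show by induction on $t$ that $\sum_{i<t}p_i(s)\le\Phi$ for every $s$.

The claim for $t-1$ bounds these sums by $\Phi+1\le2\Phi$. Lemma 2 then gives $|\theta_i(s,a)|\le\Theta$ for $i\le t$. By (3) and Lemma 1,
$$V^{\pi_{i+1}}-V^{\pi_i}\ge-2K\lambda H\sum_sp_i(s).$$
So the decreases of any state value up to time $t$ sum to at most $4K\lambda H|\mathcal S|\Phi\le\epsilon/2$. The same holds for each action value $Q_i=Q^{\pi_i}$. As these lie in $[0,1]$, each has total variation at most $2$.

At any state, Lemma 1 and summation by parts now give
$$\frac\kappa2\sum_{i<t}p_i\le\langle\theta_t,Q_{t-1}\rangle-\langle\theta_0,Q_0\rangle-\sum_{i=1}^{t-1}\langle\theta_i,Q_i-Q_{i-1}\rangle\le4K\Theta.$$
This closes the induction. Hence, for all time, probabilities are at least $e^{-\Theta}/K$, and each state value loses at most $\epsilon/2$ in total.

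If $\hat U_t(s,a)\ge\kappa$, then $p_t(s)\ge d_{\min}\lambda^6\kappa e^{-\Theta}/(8K)$. By (4), the number of iterations containing such a pair is at most
$$\frac{8K|\mathcal S|\Phi\,e^\Theta}{d_{\min}\lambda^6\kappa}\le\frac{4e^\Theta}{d_{\min}\lambda^7}.$$
At the first iteration without such a pair, all true advantages are at most $\kappa+2\zeta\le2\kappa$. By (3), that policy is $\epsilon/2$-optimal. Every later policy is therefore $\epsilon$-optimal. ∎

### A.4 Proof of Lemma 3 (Discarded actions cannot follow)

Let $\tilde c=\sum_{a\in C}\pi_ac_a/\pi(C)$. Then $\tilde c\ge0\ge c_e$ for $e\notin C$, so $\tilde c\ge\bar c$. By (2),
$$\Delta\sigma=\frac{\pi(C)}{|C|}(\tilde c-\bar c),\qquad\Delta\theta_e\le\pi_e(\tilde c-\bar c).$$
The last inequality in the lemma is the AM–GM inequality on $C$. ∎

### A.5 Proof of Theorem 2 (Universal lower bound)

We use rewards in $[-1,1]$. Replacing $r$ by $(1+r)/2$ at the end halves advantages, critic errors and sub-optimality. The proof uses only (2) and the sign, boundedness and symmetry properties, which also hold for the unhalved advantages.

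#### Step 1: The MDP

Set $h=1/(2M)$ and $1-\gamma=1/(64M^2)$, so that $\gamma^{-M}\le1+h/8$. Define
$$\delta_k=32^{-k},\qquad\mu_k=2^kK^{-7},\qquad v_0^*=0,\qquad v_k^*=\tfrac12v^*_{k-1}+\delta_k\le\tfrac1{32},\qquad b_k=v_k^*-\tfrac12\delta_k.$$
Fix action sets $A_0\supset A_1\supset\dots\supset A_n$ with $|A_k|=K/2^k$. Call the sets $B_k=A_{k-1}\setminus A_k$ *blocks*.

Three absorbing states have rewards $-1,0,1$, and all other rewards are zero. A *form* is an expression $\omega_0+\sum_s\omega_sV(s)$ with all $\omega_s\ge0$. Its *mass* is $|\omega_0|+\sum_s\omega_s$. Any form of mass at most $\gamma$ can be realized as an action value. The action moves to $s$ with probability $\omega_s/\gamma$, to the absorbing state of reward $\operatorname{sign}\omega_0$ with probability $|\omega_0|/\gamma$, and to the zero state otherwise.

Given forms $F,G$ of mass at most $1$, a *switch* consists of new states $z_1,\dots,z_M$ with two actions:
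$$Q(z_i,\text{stop})=\gamma^iF,\qquad Q(z_i,\text{go})=\gamma V(z_{i-1}),\qquad V(z_0):=G.$$
Its output is the form $\mathrm{Sw}(F,G):=\gamma^{-M}V(z_M)$. By induction along the chain, the output evaluates to $F+P(G-F)$, where $P$ is the product of the $M$ go-probabilities.

Start from $q_0=0$, $J_0\equiv0$ and $X_1=\delta_1$. For $k=1,\dots,n$, introduce a state $s_k$, two switches, and the forms
$$f_k=\tfrac12q_{k-1},\qquad q_k=(1-h)\,\mathrm{Sw}\big(f_k,V(s_k)\big)+h(f_k+X_k),$$
$$J_k(a)=\begin{cases}q_k,&a\in A_k,\\ \tfrac12J_{k-1}(a),&a\notin A_k,\end{cases}\qquad X_{k+1}=\tfrac18\,\mathrm{Sw}\Big(0,\tfrac12\big(V(s_k)-b_k\big)\Big).$$
Add trap states $o_1,\dots,o_n$, and for $a\in A_0$ set
$$Q(s_k,a)=(1-\mu_k)V(s_k)+\mu_kJ_k(a),\qquad Q(o_j,a)=\mu_nJ_n(a)+X_{n+1}\mathbb 1\{a\in B_j\}.$$

Each $X_k$ has mass at most $1/4$. Inductively, $q_k$ and $J_k(a)$ have mass at most $(1-h)(1+h/8)+3h/4\le1-h/8$. Since $\mu_kh/8\ge1-\gamma$, all action values have mass at most $\gamma$. This defines an MDP with $2nM+2n+3\le H$ states.

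Consider the policy that always goes, plays in $A_k$ at $s_k$, and plays in $B_j$ at $o_j$. Under it, $X_k=\delta_k$ and $V(s_k)=q_k=f_k+X_k=v_k^*$. Hence
$$V^*(o_j)\ge\delta_{n+1}\quad\text{for every }j.\tag{6}$$

#### Step 2: The critic

The critic solves the Bellman evaluation equations with one change. At the last state of each switch, it uses
$$\hat V(z_M)=\max\big\{\hat Q(z_M,\text{stop}),\,\langle\pi(\cdot|z_M),\hat Q(z_M,\cdot)\rangle\big\}.$$
The modified operator is a $\gamma$-contraction on $[-1,1]^{\mathcal S}$, so the solution is unique. From now on, forms are evaluated at $\hat V$.

A switch now outputs $F+P[G-F]_+$. The residual in the true Bellman equation at $z_M$ is $\gamma^MP[F-G]_+$. Therefore
$$\|\hat Q-Q^\pi\|_\infty\le\|\hat V-V^\pi\|_\infty\le2H\max_{\text{switches}}P\,\mathbb 1\{F>G\}.\tag{7}$$
At each $z_i$, the difference $\hat Q(z_i,\text{go})-\hat Q(z_i,\text{stop})$ has the sign of $G-F$. By the sign property, $P$ does not increase when $G\le F$ and does not decrease when $G\ge F$.

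Write $v_k=\hat V(s_k)$, $y_k=v_k-f_k$ and $\Gamma_k=q_k-f_k$. Let $P_k$ and $P_k'$ be the products for the switches in $q_k$ and $X_{k+1}$. The definitions give
$$\Gamma_k=(1-h)P_k[y_k]_++hX_k\ge0,\qquad X_{k+1}=\tfrac1{16}P_k'[v_k-b_k]_+,\qquad\mu_kJ_k=\sum_{i\le k}\mu_i\Gamma_i\mathbb 1_{A_i}.\tag{8}$$

At $s_k$, write $\pi=\pi(\cdot|s_k)$. For $e\notin A_{k-1}$, let $g_e=\frac12(q_{k-1}-J_{k-1}(e))\ge\Gamma_{k-1}/2$. Since $v_k=\langle\pi,J_k\rangle$,
$$y_k=\pi(A_k)\Gamma_k-\sum_{e\notin A_{k-1}}\pi_eg_e.\tag{9}$$
Substituting (8) yields
$$y_k-(1-h)\pi(A_k)P_k[y_k]_+=h\,\pi(A_k)X_k-\sum_{e\notin A_{k-1}}\pi_eg_e.\tag{10}$$
Thus $y_k$ has the sign of the right side of (10). The reported advantage at $s_k$ is non-negative on $A_k$, equals $-\mu_ky_k$ on $B_k$, and equals $-\mu_k(y_k+g_e)$ at $e\notin A_{k-1}$.

#### Step 3: The states move together

If $y_k>0$, then (10) gives $y_k\le X_k$ and $(1-\pi(A_k))y_k\le h\pi(A_k)X_k$. In all cases, therefore, $y_k\le X_k$ and $\Gamma_k\le X_k$. Induction on $k$ gives $X_k\le\delta_k$ and $v_k\le q_k\le v_k^*$. Consequently,
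$$v_k>b_k\quad\Longrightarrow\quad\pi(A_k)\Gamma_k\ge y_k>\frac{\delta_k}2,\qquad X_k>0,\qquad1-\pi(A_k)<\frac{\pi(A_k)}M.\tag{11}$$

Let $\tau_0=0$, and let $\tau_k\le\infty$ be the first time that $v_k>b_k$. By (8) and (11), these times are non-decreasing in $k$. Before $\tau_k$, all $X_i$ and $\Gamma_i$ with $i>k$ vanish. The action values at $s_k,\dots,s_n$ and at the trap states then agree up to a constant per state.

By symmetry, *these states have identical logits through time $\tau_k$*. Also by symmetry, the logits at $s_k$ are always constant on $A_k$ and on each of $B_1,\dots,B_k$.

Put $L=\ln M$, and let $x_k$ be the logit of $A_k$ at $s_k$ at time $\tau_k$. Each of $B_1,\dots,B_k$ has at least $|A_k|$ actions. So (11) gives
$$\theta_{\tau_k}(s_k,a)\le x_k-L\quad\text{for }a\notin A_k.\tag{12}$$

#### Step 4: Each stage raises the leading logit

We prove the following by induction on $k$.

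- **(a)** There is a time, possibly infinite, before which $y_k\le0$ and from which $y_k\ge0$.
- **(b)** If $\tau_k<\infty$, then $x_k\ge k(L/2-1/4)$.
- **(c)** From time $\tau_k$ on, $\Gamma_k$, $v_k$ and $X_{k+1}>0$ are non-decreasing. For each $a\notin A_k$, the ratio $(q_k-J_k(a))/X_{k+1}$ is non-increasing.

Before $\tau_{k-1}$ we have $X_k=0$, so $y_k\le0$. This settles the case $\tau_{k-1}=\infty$.

Otherwise, work at $s_k$ with $t\ge\tau_{k-1}$. Write $A=A_k$, $B=B_k$ and $E=A_0\setminus A_{k-1}$. Let $x$ be the logit on $A$, and let $\sigma$ be the mean logit on $A\cup B$. For $k\ge2$, the induction hypothesis and (11) show that $8\delta_k<g_e\le1$ and that $g_e/X_k$ is non-increasing. For $k=1$, the set $E$ is empty and $X_1$ is constant. Let $t_*\ge\tau_{k-1}$ be the first time with $y_k\ge0$.

*Before $t_*$.* This phase is empty for $k=1$. For $k\ge2$, Step 3 shows that it starts with $\sigma=x_{k-1}$ and $\theta_e\le\sigma-L$ on $E$. While this inequality holds, (9) gives
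$$y_k\ge-\pi(E)\ge-K/M>-8\delta_k.$$
So advantages are negative on $E$ and positive on $A\cup B$. Lemma 3 with $C=A\cup B$ shows that $\sigma$ does not decrease and that the inequality persists. Hence $\sigma(t_*)\ge x_{k-1}\ge0$ if $t_*$ is finite. If it is infinite, then so is $\tau_k$, and we are done.

*From $t_*$ on.* By (10), the condition $y_k\ge0$ is equivalent to
$$\sum_{e\in E}\frac{\pi_e}{\pi(A)}\cdot\frac{g_e}{X_k}\le h.\tag{13}$$
It implies $\pi(E)\le h\pi(A)/8$, and hence $\theta_e\le x$ by the block sizes. It also makes every advantage outside $A$ non-positive. By Lemma 3 with $C=A$, no ratio $\pi_e/\pi(A)$ increases. So (13) persists, which proves (a).

*Proof of (b).* For $k=1$ we have $\sigma=0$, and (12) gives $x_1\ge L/2$. Let $k\ge2$, and note that $\tau_k\ge t_*$.

From $t_*$ on, Lemma 3 gives $\sum_{e\in E}\Delta\theta_e\le h|A|\Delta x/8$. By conservation, $\Delta\sigma\ge-h\Delta x/16$. At time $t_*$,
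$$0=2|A|\sigma+\sum_{e\in E}\theta_e\le2|A|\sigma+|E|x.$$
Since $|E|\ge2|A|$ and $\sigma(t_*)\ge0$, it follows that $x(t_*)\ge-\sigma(t_*)$. By (12),
$$x_k\ge\sigma(\tau_k)+\frac L2\ge\sigma(t_*)-\frac h{16}\big(x_k+\sigma(t_*)\big)+\frac L2.$$
Thus $(1+h/16)x_k\ge(1-h/16)x_{k-1}+L/2$. As $hnL/16\le1/4$, this proves (b).

*Proof of (c).* From $\tau_k$ on, (12) and Lemma 3 show that $\pi_a/\pi(A)$ is non-increasing for every $a\notin A$. So $\pi(A)$ is non-decreasing. The product $P_k$ is non-decreasing because $y_k\ge0$. By (10),
$$y_k=\frac{\pi(A)X_k}{1-(1-h)\pi(A)P_k}\Big(h-\sum_{e\in E}\frac{\pi_e}{\pi(A)}\cdot\frac{g_e}{X_k}\Big).$$
Both factors are non-negative and non-decreasing. By (8) and the induction hypothesis, $\Gamma_k$, every $J_k(a)$, and $v_k=f_k+y_k$ are non-decreasing. Hence $v_k>b_k$ persists, and $P_k'$ and $X_{k+1}$ are non-decreasing.

For the ratio, let $\pi'$ be the next policy and write
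$$\Delta v_k=\langle\pi',\Delta J_k\rangle+\langle\pi',J_k-v_k\rangle.$$
The first term is at least $\pi(A)\Delta q_k$. The second is non-negative: it would vanish with $\pi$ in place of $\pi'$, we have $J_k\le v_k$ outside $A$, and the ratios $\pi_a/\pi(A)$ have not increased.

Fix $a\notin A$ and let $u=q_k-J_k(a)\ge\Gamma_k$. Then $\Delta u\le\Delta q_k$, and (11) gives $\pi(A)u>\delta_k/2\ge v_k-b_k$. Therefore
$$\frac{\Delta u}u\le\frac{\pi(A)\Delta q_k}{v_k-b_k}\le\frac{\Delta v_k}{v_k-b_k}.$$
So $u/(v_k-b_k)$ is non-increasing, and so is $u/X_{k+1}$. This proves (c).

#### Step 5: The critic is accurate

By (a) and (c), each switch has $G\le F$ before some time and $G\ge F$ from then on. Its product $P$ starts at $2^{-M}$ and does not increase during the first period. By (7), the critic error is always at most $2H2^{-M}$. After halving, it is at most $2^{-M/2}$. This proves part 1.

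#### Step 6: The trap

Let $T=M^{(n-1)/2}$. Before $\tau_n$, every trap state has $\hat V\le\mu_nq_n\le\delta_{n+1}/8$.

Suppose $\tau_n<\infty$. At that time, all trap states have the logits of $s_n$. These sum to zero and $x_n>0$, so some block $B_j$ has a negative logit. Work at $o_j$, and write $A_n=\{a_0\}$. By (b), at time $\tau_n$,
$$\frac{\pi(B_j)}{\pi_{a_0}}\le\frac K2e^{n/4}M^{-n/2}\le\frac1{128T},$$
where we used $e^{n/4}\le K$ and $\sqrt M\ge64K^2$.

We claim that, while $\sum_{\tau_n\le i<t}\alpha_i\le T$, each ratio $\pi_a/\pi_{a_0}$ is at most twice its value at $\tau_n$. Suppose this holds at the current step. Then $\pi(B_j)\le\omega:=1/(64T)$, and $1-\pi_{a_0}\le2/M$ by (11). The formula for $Q(o_j,\cdot)$ gives
$$-\omega\le\hat U_{a_0}\le\mu_n/M,\qquad|\hat U_a|\le1\ \text{ for all }a.$$
For $a\notin B_j\cup\{a_0\}$, we have $\hat U_a\le\hat U_{a_0}-\mu_n\Gamma_n<0$, because $\Gamma_n>\delta_n/2>1/M$.

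Sign and boundedness now give $c_{a_0}\ge-\alpha_t\omega$ and $\sum_{a\ne a_0}\pi_a[c_a]_+\le\alpha_t\omega$. Hence $c_{a_0}-\bar c\ge-2\alpha_t\omega$. For $a\ne a_0$,
$$\Delta(\theta_a-\theta_{a_0})=\pi_a(c_a-c_{a_0})-(\pi_{a_0}-\pi_a)(c_{a_0}-\bar c)\le4\alpha_t\omega.$$
The accumulated increase is at most $4T\omega<\ln2$, which proves the claim by induction.

So whenever $\sum_{i<t}\alpha_i\le T$, some trap state has
$$\hat V\le(1/8+\omega)\delta_{n+1}\le\delta_{n+1}/4.$$
By Step 5, its true value is at most $\delta_{n+1}/2$. By (6), its sub-optimality after halving is at least $\delta_{n+1}/4=K^{-5}/128>K^{-8}$. ∎

### A.6 Proof of Corollary 1 (Complexity of gating)

The upper bound is Theorem 1 with $R=0$ and $\lambda=N^{-30}$. For the lower bound, apply Theorem 2 with $M=\lfloor\sqrt N/8\rfloor$ and with $K'$ actions, where $K'$ is the largest power of two not exceeding $\min\{K,M^{1/8}\}$. For large $N$, we have $K'\ge8$, $(K')^{-8}\ge1/N$ and $2^{-M/2}\le\zeta$. Since $K\le N$, we also have $\log K'=\Omega(\log K)$. ∎

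### A.7 Proof of Theorem 3 (Polynomial convergence with sampled actions)

Call a sample *accepted* if $\hat U\ge\kappa$. An accepted sample adds $\beta(e_a-\pi)$ to the logits, and other samples change nothing. The choice of $\beta$ gives $e^\beta\ge Y\beta$. Hence $\nu:=Ke^{2-\beta}\le\kappa/(8H\beta)$.

Define a shadow policy $\bar\pi$. At each state it plays the last accepted action, or the uniform distribution $u_s$ if none has been accepted. We maintain two invariants:

1. Each state has had at most $2/\kappa$ acceptances.
2. After $j\ge1$ acceptances at $s$, the last being $a$, we have $\|\theta(s,\cdot)-\beta(e_a-u_s)\|_\infty\le(j-1)\beta\nu\le1$.

Under these invariants, $\pi$ and $\bar\pi$ are within total variation $\nu$ at each state, and every action has probability at least $e^{-\beta-2}/2$. By (3), their values differ by at most $H\nu$. Therefore
$$|\hat U-U^{\bar\pi}|\le2\zeta+2H\nu\le\kappa/2.$$

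An accepted pair $(s,b)$ thus has $U^{\bar\pi}(s,b)\ge\kappa/2$. By (3), switching to it raises $V^{\bar\pi}(s)$ by at least $\kappa/2$ and lowers no shadow value. Values lie in $[0,1]$, so the first invariant is preserved.

The first acceptance at $s$ gives exactly $\theta(s,\cdot)=\beta(e_b-u_s)$. A later one adds $\beta(e_b-e_a)+\beta(e_a-\pi)$, and the second term has sup norm at most $\beta\nu$. So the second invariant is preserved.

While $\bar\pi$ is not $3\epsilon/4$-optimal, (3) provides a pair with $U^{\bar\pi}>3\kappa/2$. That pair is accepted whenever it is drawn, which has conditional probability at least $d_{\min}e^{-\beta-2}/2$. There are at most $2|\mathcal S|/\kappa$ acceptances in total. The expected time until $\bar\pi$ is $3\epsilon/4$-optimal is therefore at most
$$\frac{4|\mathcal S|e^{\beta+2}}{\kappa\,d_{\min}}=\tilde O\Big(\frac{|\mathcal S|KH^3}{d_{\min}\epsilon^2}\Big).$$
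Shadow values never decrease and $H\nu\le\epsilon/4$, so every later $\pi_t$ is $\epsilon$-optimal. ∎
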